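# How Much Can Be Said About Knowledge Before Introspection Axioms Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent logic of belief, the introspection axioms can be traded for a restriction on syntax: every formula is $\mathsf{KD45}$-equivalent to an agent-alternating formula, and on such formulas $\mathsf{KD45}$ proves no more than $\mathsf{KD}$. Ding, Holliday, and Zhang showed that alternation does not do this job for knowledge. They collapsed $\mathsf{S5}$ to $\mathsf T$ on a much weaker fragment and asked for a richer one. We answer their question with three theorems. Here a *fragment* contains the formulas $\Box_ap$ and is closed under subformulas and under Boolean connectives, both outside and directly inside each modality. First, we construct a fragment that collapses $\mathsf{S5}$ to $\mathsf T$ and yet expresses *every* formula up to $\mathsf{S5}$-equivalence. The construction represents the canonical $\mathsf{S5}$ model as a product of independent type spaces. Second, in contrast with belief, no such fragment is closed under propositional substitution. Third, among the languages generated by Boolean-closed grammars with single-agent connectives of modal depth at most one, there is a largest one, up to $\mathsf T$-equivalence, that collapses $\mathsf{S5}$ to $\mathsf T$. It has full expressive power over partition models in which finitely many letters distinguish the worlds of each cell. On the language of any such grammar that exceeds it, $\mathsf T$, $\mathsf{S4}$, $\mathsf B$, and $\mathsf{S5}$ are pairwise distinct.

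## 1 Introduction

Philosophers have disputed the axioms $\mathsf 4$ ($\Box_ap\to\Box_a\Box_ap$) and $\mathsf 5$ ($\neg\Box_ap\to\Box_a\neg\Box_ap$) since Hintikka [9]. The standard model of knowledge in computer science [6] and game theory [1] validates both. Ding, Holliday, and Zhang [4] proposed a way to find out how much is at stake: look for a language that suffices for multi-agent reasoning and in which these axioms yield no new theorems. For belief, the agent-alternating formulas form such a language. Three examples show why knowledge is harder and suggest what can be done.

**Introspecting through another agent.** The following derivation is the dual of one in [4].

1. $\Box_ap\to\Diamond_b\Box_ap$ (by $\mathsf T$ for $b$)
2. $\Box_a\Box_ap\to\Box_a\Diamond_b\Box_ap$ (from (1) by monotonicity)
3. $\Box_ap\to\Box_a\Diamond_b\Box_ap$ (from (2) and $\mathsf 4$ for $a$)

The conclusion is alternating, but it is not a theorem of $\mathsf T$. Since $b$'s knowledge is true, a description of it carries information about $a$.

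**Knowing whether.** Let $J_a\varphi$ be $\Box_a\varphi\vee\Box_a\neg\varphi$. Hart, Heifetz, and Samet [7] showed that $p,\ J_ap,\ J_bJ_ap,\ J_aJ_bJ_ap,\dots$ are logically independent in $\mathsf{S5}$. Now $\neg J_ap$ says that $a$ considers possible a world that *differs from the actual one* on $p$. This suggests describing all of an agent's knowledge by the errors she cannot rule out.

**Muddy children.** In this puzzle (see [6, §1.1]), a muddy child reasons about what the others would know *if she were clean*. The worlds she examines are separated from the actual one by a plain fact. What is true at them need not reveal anything about the actual world, so the first step of the derivation above is blocked.

These examples raise the question of how expressive a language can be if $\mathsf{S5}$ and $\mathsf T$ are to have the same theorems in it.

The corresponding question for belief has been answered. The collapse of $\mathsf{K45}$ to $\mathsf K$ on alternating formulas is stated by Lakemeyer and Lespérance [10]. It is proved in [4], along with the collapse of $\mathsf{KD45}$ to $\mathsf{KD}$ and the fact that alternation costs no expressivity in these logics. For knowledge, [4] proves the collapse for *agent-nonrepeating* formulas, in which $\Box_a$ never occurs within the scope of $\Box_a$. With $n$ agents, these have modal depth at most $n$. Whether a more expressive fragment with a natural syntactic definition will do is left open in [4, §6].

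In §2, we list the closure properties shared by the fragments of [4]. In §3, we develop the second example into a fragment that collapses $\mathsf{S5}$ to $\mathsf T$ with no loss of expressivity. In §4, we prove that such a fragment cannot be closed under propositional substitution. In §5, we develop the third example into a substitution-closed fragment of *shielded formulas*. In §6, we prove that it is the largest collapsing language given by a grammar of a general kind. We conclude in §7 with open questions. Appendix A shows that with two agents the shielded formulas are also maximal among arbitrary collapsing fragments.

## 2 Fragments

Fix a countable set $A$ of at least two agents and letters $\mathsf{Prop}=\{p_0,p_1,\dots\}$. The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box_a\varphi,$$
with the usual abbreviations. The logics $\mathsf T$, $\mathsf{S4}$, $\mathsf B$, and $\mathsf{S5}$ are the multi-agent ones. We use their soundness and strong completeness and the standard properties of canonical models [3]. In a *partition model* each $R_a$ is an equivalence relation, whose classes are the *$a$-cells*. We write $\equiv$ for agreement of pointed models on all of $\mathcal L$.

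**Definition 2.1.** A set $\mathcal F\subseteq\mathcal L$ is a *fragment* if:

- (F1) $\mathcal F$ contains every $\Box_ap$ and is closed under $\neg$ and $\wedge$;
- (F2) $\mathcal F$ is closed under subformulas;
- (F3) each set $\mathcal F_a=\{\psi\mid\Box_a\psi\in\mathcal F\}$ is closed under $\neg$ and $\wedge$.

It is *substitutional* if it is closed under uniform substitution of propositional formulas for letters. It is *collapsing* if $\mathsf{S5}\cap\mathcal F=\mathsf T\cap\mathcal F$. It is *expressively complete* if every formula is $\mathsf{S5}$-equivalent to a member of $\mathcal F$.

Both the alternating and the nonrepeating formulas form substitutional fragments. On a collapsing fragment, all logics between $\mathsf T$ and $\mathsf{S5}$ agree. Moreover, by compactness, any subset of a collapsing fragment that is satisfiable in a reflexive model is satisfiable in the canonical $\mathsf{S5}$ model.

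Boolean closure alone would make our question trivial. The Lindenbaum algebra of $\mathsf{S5}$ is a countable atomless Boolean algebra, hence a free one, so we could take the Boolean combinations of any formulas representing free generators.

We will twice use the standard normal form argument for $\mathsf{S5}$.

**Lemma 2.2.** *Let $H\subseteq\mathcal L$ be nonempty and closed under $\neg$ and $\wedge$. If $\varphi$ is a Boolean combination of formulas $\psi$ and $\Box_a\psi$ with $\psi\in H$, then $\Box_a\varphi$ is $\mathsf{S5}$-equivalent to a Boolean combination of formulas $\Box_a\psi$ with $\psi\in H$.*

*Proof.* Write $\varphi$ as a conjunction of formulas $\psi\vee\mu$, where $\psi\in H$ and $\mu$ is a Boolean combination of formulas $\Box_a\psi'$ with $\psi'\in H$. Since $\mu$ is constant on $a$-cells, $\Box_a(\psi\vee\mu)$ is equivalent to $\Box_a\psi\vee\mu$. ∎

## 3 Collapsing $\mathsf{S5}$ to $\mathsf T$ without losing expressivity

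We will give each agent a list of formulas that are external to her. Comparing their values at a world she considers possible with their actual values yields an error pattern. The truth axiom says that the zero pattern is among her patterns. We code her set of patterns by independent bits, and these bits go on the lists of the other agents.

Let $C=\{0,1\}^{\mathbb N}$ with the product topology. We write $+$ for coordinatewise addition modulo 2, both on $C$ and on finite strings of equal length.

**Definition 3.1.** A *tree* is a prefix-closed set $t$ of finite binary strings that contains every $0^k$ and in which every member has a one-bit extension. Trees are exactly the sets of prefixes of closed subsets of $C$ containing the zero sequence.

Order the strings by length and then lexicographically. A string $\sigma$ is *free for $t$* if it contains a 1, its immediate prefix is in $t$, and, in case $\sigma=\tau1$, also $\tau0\in t$. The *code* of $t$ is the sequence whose $j$th bit is 1 iff the $j$th free string is in $t$. We count from 0.

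**Lemma 3.2.** *Coding is a bijection from trees onto $C$. The $j$th free string has length at most $j+1$ and is determined by the string $\alpha$ of the first $j$ code bits. The members of a tree of length at most $n$ are determined by the first $2^{n+1}$ code bits.*

*Proof.* Go through the strings in order. Whether $\sigma$ is free depends only on the membership of earlier strings. If $\sigma$ is not free, its membership is forced: $0^k$ is in, a string whose immediate prefix is out is out, and $\tau1$ is in if $\tau$ is in and $\tau0$ is out. Arbitrary decisions at the free strings, together with these forced decisions, produce a tree. Each $0^k1$ is always free. So there are infinitely many free strings, and at least $j+1$ of them have length at most $j+1$. Finally, there are fewer than $2^{n+1}$ strings of length at most $n$. ∎

We write $\sigma_\alpha$ for the free string determined by $\alpha$, and $D(c)$ for the closed set whose tree has code $c$.

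Let $I=\mathsf{Prop}\cup(A\times\mathbb N)$. List $I$ in a sequence in which the letters appear in their natural order and each $(a,j)$ comes after $p_0,\dots,p_j$ and after $(a,0),\dots,(a,j-1)$. The indices *external to $a$* are those outside $\{a\}\times\mathbb N$. Let $i^a_0,i^a_1,\dots$ be these indices in order. Note that $i^a_0,\dots,i^a_j$ all precede $(a,j)$.

**Definition 3.3 (Error formulas).** Define $\xi_i$ for $i\in I$ by recursion along the list. Let $\xi_p=p$. For binary strings $u$ and $\alpha$, use the following abbreviations:

- $\eta_a^u$ is the conjunction saying that $\xi_{i^a_m}$ has truth value $u_m$ for each $m<|u|$;
- $\kappa_a^\alpha$ is the conjunction saying that $\xi_{(a,m)}$ has truth value $\alpha_m$ for each $m<|\alpha|$.

Then let
$$\Delta_a\sigma=\bigvee_{|u|=|\sigma|}\big(\eta_a^u\wedge\Diamond_a\eta_a^{u+\sigma}\big),\qquad \xi_{(a,j)}=\bigvee_{|\alpha|=j}\big(\kappa_a^\alpha\wedge\Delta_a\sigma_\alpha\big).$$
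Since $|\sigma_\alpha|\le j+1$, the definition of $\xi_{(a,j)}$ uses only earlier indices.

Let $\mathcal E_a$ be the set of Boolean combinations of the $\xi_i$ with $i$ external to $a$. The set $\mathcal L_{err}$ of *error formulas* consists of the Boolean combinations of letters and of formulas $\Box_a\psi$ with $a\in A$ and $\psi\in\mathcal E_a$.

**Example 3.4.** Suppose the list begins $p_0,(a,0),(b,0)$. Then $\xi_{(a,0)}$ says that $a$ does not know whether $p_0$. Next, $\xi_{(a,1)}$ is equivalent to $\Delta_a01$. It says that $a$ considers possible a world that agrees with the actual one on $p_0$ but disagrees with it on whether $b$ knows whether $p_0$.

**Definition 3.5 (Product model).** For $\omega\in\{0,1\}^I$, define $\omega_a,\omega_{-a}\in C$ by $\omega_a(j)=\omega(a,j)$ and $\omega_{-a}(m)=\omega(i^a_m)$, and let
$$K_a(\omega)=\omega_{-a}+D(\omega_a).$$
The partition model $\mathcal U$ has domain $\{0,1\}^I$. A letter $p$ is true at $\omega$ iff $\omega(p)=1$, and $\omega R_a\omega'$ iff $K_a(\omega)=K_a(\omega')$.

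By Lemma 3.2, the map $\omega\mapsto(\omega_{-a},K_a(\omega))$ is a bijection onto the pairs $(x,K)$ with $K\subseteq C$ closed and $x\in K$. Hence:

> $(*)$ The map $\omega'\mapsto\omega'_{-a}$ takes the $a$-cell of $\omega$ bijectively onto $K_a(\omega)$, and every nonempty closed subset of $C$ arises in this way from exactly one $a$-cell.

Our first main result is the following.

**Theorem 3.6.**

1. *$\mathcal L_{err}$ is a collapsing and expressively complete fragment.*
2. *$\mathcal U$ is isomorphic to the canonical model of $\mathsf{S5}$.*

*Proof.* Conditions (F1) and (F3) are immediate. Induction along $I$ gives $\xi_i\in\mathcal L_{err}$. Hence $\mathcal E_a\subseteq\mathcal L_{err}$, and (F2) follows by induction on formulas.

By Proposition 3.7 below, each $\varphi\in\mathcal L_{err}$ is $\mathsf T$-equivalent to a Boolean combination of the $\xi_i$. If $\varphi\in\mathsf{S5}$, then by Proposition 3.8 this combination is a tautology, so $\varphi\in\mathsf T$. Expressive completeness follows from Proposition 3.9.

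By Propositions 3.8 and 3.9, sending $\omega$ to its theory is a bijection onto the maximal $\mathsf{S5}$-consistent sets. Two such sets are canonically $a$-related iff they contain the same formulas $\Box_a\psi$. This holds of the theories of $\omega$ and $\omega'$ if $K_a(\omega)=K_a(\omega')$. If these closed sets differ, some string $u$ is a prefix of a member of exactly one of them. Then $\Diamond_a\eta^u_a$ distinguishes $\omega$ from $\omega'$, by $(*)$ and Proposition 3.8. ∎

For a world $w$ of a model, let $e(w)\in\{0,1\}^I$ record the truth values of the $\xi_i$ at $w$.

**Proposition 3.7 (Decoding in $\mathsf T$).** *For $\psi\in\mathcal E_a$, the formula $\Box_a\psi$ is $\mathsf T$-equivalent to a Boolean combination of the $\xi_i$.*

*Proof.* Let $w$ be a world of a reflexive model. Let $t$ be the set of prefixes of the sequences $e(w)_{-a}+e(v)_{-a}$ for $v\in R_a(w)$. By reflexivity, $t$ is a tree, and $\Delta_a\sigma$ is true at $w$ iff $\sigma\in t$.

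We claim that $e(w)_a$ is the code of $t$. Suppose the two sequences have the same first $j$ bits $\alpha$. Then $\xi_{(a,j)}$ is true at $w$ iff $\Delta_a\sigma_\alpha$ is, which holds iff the $j$th code bit is 1. The claim follows by induction.

Now $\psi$ is a truth function $g$ of the first $n$ formulas external to $a$, for some $n$. Let $u$ be the first $n$ bits of $e(w)_{-a}$. Then $\Box_a\psi$ is true at $w$ iff $g(u+\sigma)=1$ for every $\sigma\in t$ of length $n$. By Lemma 3.2, this is a fixed truth function of $u$ and the first $2^{n+1}$ bits of $e(w)_a$. ∎

**Proposition 3.8 (Independence).** *In $\mathcal U$ we have $e(\omega)=\omega$ for every $\omega$.*

*Proof.* We use induction along $I$, for all $\omega$ at once. Letters are immediate. For $(a,j)$, let $\alpha$ be the first $j$ bits of $\omega_a$. By the induction hypothesis, $\xi_{(a,j)}$ is true at $\omega$ iff $\Delta_a\sigma_\alpha$ is. Again by the induction hypothesis, this holds iff $\sigma_\alpha$ is a prefix of $\omega_{-a}+\omega'_{-a}$ for some $\omega'\in R_a(\omega)$. By $(*)$, these sums form the set $\omega_{-a}+K_a(\omega)=D(\omega_a)$. Finally, $\sigma_\alpha$ is in the tree of $D(\omega_a)$ iff $\omega_a(j)=1$. ∎

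**Proposition 3.9 (Generation).** *Every formula is $\mathsf{S5}$-equivalent to a Boolean combination of the $\xi_i$.*

*Proof.* By induction on formulas, it suffices to treat $\Box_a\varphi$ where $\varphi$ is such a combination. By induction on $j$, each $\xi_{(a,j)}$ is a Boolean combination of formulas $\psi$ and $\Box_a\psi$ with $\psi\in\mathcal E_a$. All other $\xi_i$ belong to $\mathcal E_a$. So Lemma 2.2 applies with $H=\mathcal E_a$, and Proposition 3.7 finishes the proof. ∎

Together with $(*)$, Theorem 3.6(2) is a counterpart for knowledge of the representation theorems for belief hierarchies of Mertens and Zamir [13] and, more closely, Mariotti, Meier, and Piccione [12]. In the usual constructions of knowledge hierarchies [1, 5], the truth axiom makes the hierarchies of different agents constrain one another. In $\mathcal U$, a valuation and one type $\omega_a$ for each agent can be chosen independently. This concerns the finitary language only, so it is consistent with the nonexistence of a universal knowledge space [8].

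## 4 Allowing substitution?

The definition of $\mathcal L_{err}$ depends on an ordering of the letters, whereas the fragments of [4] treat all propositional formulas alike. This difference cannot be removed.

**Theorem 4.1.** *No substitutional fragment is both collapsing and expressively complete.*

We need two lemmas. Fix a fragment $\mathcal F$ and an agent $a$. The *type* $tp(w)$ of a world is the set of formulas of $\mathcal F_a$ true at it, and $Tp(w)=\{tp(v)\mid v\in R_a(w)\}$.

**Lemma 4.2 (Existence).** *Suppose $\mathcal F$ is collapsing. Let $S$ be a finite set of types of worlds of partition models, and let $x\in S$. Then some world $w$ of a partition model has $tp(w)=x$ and $Tp(w)=S$.*

*Proof.* Work in the canonical $\mathsf{S5}$ model, and choose in it a world $u_y$ of type $y$ for each $y\in S$. Writing $md$ for modal depth, let
$$\Gamma_n=\{\Diamond_a\psi\mid\psi\in\textstyle\bigcup S\}\cup\{\Box_a\psi\mid\psi\in\bigcap S,\ md(\psi)<n\}\subseteq\mathcal F.$$
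Types are closed under conjunction and the canonical model is modally saturated. So $S\subseteq Tp(w)$ for any canonical world $w$ satisfying $\Gamma_0$.

We show that each $\Gamma_n$ is satisfiable in a reflexive model, and hence in the canonical model. For $\Gamma_0$, add a new reflexive world that $a$-sees every $u_y$. Now suppose that the canonical world $w$ satisfies $\Gamma_n$. Moving within its $a$-cell, we may assume $tp(w)=x$. Add a new world $z$, seen by no old world, with the valuation of $w$ and
$$R_a(z)=\{z\}\cup\{u_y\mid y\in S\},\qquad R_c(z)=\{z\}\cup R_c(w)\quad(c\ne a).$$

By induction on formulas, $z$ and $w$ agree on all members of $\mathcal F$ of depth at most $n$. Only the modal cases need attention.

- For $\Box_c\psi$ with $c\neq a$, use that $z$ and $w$ agree on $\psi$ and that $w\in R_c(w)$.
- For $\Box_a\psi$, the set $\Gamma_n$ ensures that it is true at $w$ iff $\psi\in\bigcap S$. It is true at $z$ iff $\psi\in\bigcap S$ and $\psi$ is true at $z$. The last condition is redundant, since a member of $\bigcap S$ is true at $w$, and $z$ and $w$ agree on $\psi$.

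So every $\psi\in\bigcap S$ of depth at most $n$ is true at $z$, and $z$ satisfies $\Gamma_{n+1}$.

By compactness, some canonical world $w$ satisfies every $\Gamma_n$, and we may again take $tp(w)=x$. Suppose some $v\in R_a(w)$ had a type outside $S$. For each $y\in S$, choose $\psi_y\in y$ false at $v$. Then $\bigvee_y\psi_y\in\bigcap S$ is false at $v$, a contradiction. ∎

**Lemma 4.3 (Uniqueness).** *Suppose $\mathcal F$ is expressively complete. Let $\mathcal M,w$ and $\mathcal M',w'$ be pointed partition models with $tp(w)=tp(w')$ and with $Tp(w)=Tp(w')$ finite. Then $\mathcal M,w\equiv\mathcal M',w'$.*

*Proof.* Work in the disjoint union of the two models. Suppose we change its $a$-partition so that each world's new cell carries the same set of original types as its old cell. By induction, no formula of $\mathcal F$ changes its truth value at any world. By expressive completeness, no formula of $\mathcal L$ does.

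Let $\varphi$ be true at $w$. Since $Tp(w)$ is finite, some $\chi\in tp(w)$ belongs to no other type in $Tp(w)$. Move all members of $R_a(w)$ of type $tp(w)$, except $w$ itself, to the cell of $w'$. This is a change of the above kind, and after it $\Box_a(\chi\to\varphi)$ is true at $w$. So this formula was true at $w$ originally.

Merging the original cells of $w$ and $w'$ is also a change of the above kind. Hence $\chi\to\varphi$ is true at $w'$, and so is $\varphi$. ∎

*Proof of Theorem 4.1.* Suppose $\mathcal F$ is substitutional, collapsing, and expressively complete. Fix an agent $b\ne a$ and distinct letters $p,q$.

For a propositional substitution $s$, let $\mathcal M^s$ be $\mathcal M$ with each letter $r$ reinterpreted as $s(r)$. Since $\mathcal F_a$ is closed under $s$, the type of a world in $\mathcal M^s$ is a function of its type in $\mathcal M$. This applies in particular to the models $\mathcal M|p$, $\mathcal M|q$, and $\mathcal M|pq$, in which all letters other than those displayed are made false.

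Let $\mathcal O_p$, $\mathcal O_q$, and $\mathcal O_0$ be the one-world partition models in which, respectively, only $p$ is true, only $q$ is true, and no letter is true. Let their types be $c_p,c_q,c_0$. Lemma 4.2 gives pointed partition models $\mathcal M,w$ and $\mathcal M',w'$ with
$$tp(w)=tp(w')=c_p,\qquad Tp(w)=\{c_p,c_q\},\qquad Tp(w')=\{c_p,c_q,c_0\}.$$
We may assume $\mathcal M'=\mathcal M'|pq$. Consider also the substitution that fixes $p$, sends $q$ to $\neg p$, and sends all other letters to $\bot$. It leaves $\mathcal O_p$ and $\mathcal O_q$ unchanged. Applying it to $\mathcal M$, we may assume that $\mathcal M=\mathcal M|pq$ and that $p\vee q$ is true throughout $\mathcal M$.

Let $\mathcal N$ be the disjoint union of $\mathcal M$ and $\mathcal M'$ with the $b$-cells of $w$ and $w'$ merged. Let $r\in\{p,q\}$. In $\mathcal M|r$ and $\mathcal M'|r$, the worlds $w$ and $w'$ have the same type, and both have $Tp=\{c_r,c_0\}$. By Lemma 4.3, they satisfy the same formulas. Merging the $b$-cells of two worlds that satisfy the same formulas changes no truth values, by induction on formulas. Thus
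$$\mathcal N|r,u\equiv\mathcal M|r,u\qquad\text{for all }u\in\mathcal M\text{ and }r\in\{p,q\}.\tag{1}$$

We claim that each $u\in R_a(w)$ has the same type in $\mathcal N$ as in $\mathcal M$. Its type in $\mathcal M$ is that of some $\mathcal O\in\{\mathcal O_p,\mathcal O_q\}$. Let $y$ be its type in $\mathcal N$. By Lemma 4.2, there is a pointed partition model $\mathcal K,t$ with $Tp(t)=\{y\}$. Since $\mathcal N=\mathcal N|pq$, we may assume $\mathcal K=\mathcal K|pq$.

For $r\in\{p,q\}$, every member of $R_a(t)$ has in $\mathcal K|r$ the type of $u$ in $\mathcal N|r$. By (1), this is the type of $\mathcal O|r$. So $\mathcal K|r,t\equiv\mathcal O|r$ by Lemma 4.3. It follows that every world reachable from $t$ agrees with $\mathcal O$ on $p$ and on $q$, and hence on all letters. Therefore $\mathcal K,t\equiv\mathcal O$, and $y$ is the type of $\mathcal O$, as claimed.

By the claim and Lemma 4.3, $\mathcal N,w\equiv\mathcal M,w$. But $\Diamond_b\Diamond_a\neg(p\vee q)$ is false at $w$ in $\mathcal M$. It is true at $w$ in $\mathcal N$, since $c_0\in Tp(w')$ and $\neg(p\vee q)\in c_0$. This is a contradiction. ∎

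## 5 Shielded formulas

We now ask how far one can go while keeping substitution. The idea is to let a modality recur once we are certain to have left the world at which it was last used.

**Definition 5.1.** Define $\{\mathcal S_X\}_{X\subseteq A}$ by simultaneous induction:
$$\mathcal S_X\ni\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box_x\pi\mid\big(\pi\wedge\Box_x(\pi\vee\chi)\big),$$
where $x\in X$, $\pi\in\mathcal S_{X\setminus\{x\}}$, and $\chi\in\mathcal S_{A\setminus\{x\}}$. The *shielded formulas* are the members of $\mathcal S_A$.

Without the last clause, this is the definition of nonrepeating formulas in [4]. The last clause says that $\pi$ is true and $x$ knows that $\chi$ holds unless $\pi$ does. Note that $\mathcal S_X\subseteq\mathcal S_Y$ when $X\subseteq Y$.

**Example 5.2.** For $a\ne b$, the formula $\Box_a(p\wedge\Box_b(p\vee\Box_aq))$ is shielded. The last clause can be iterated to any depth, as in
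$$p\wedge\Box_a\Big(p\vee\big(\neg p\wedge\Box_b(\neg p\vee(p\wedge\Box_a(p\vee q)))\big)\Big).$$

**Definition 5.3.** For a finite $P\subseteq\mathsf{Prop}$, a partition model is *$P$-separated* if any two distinct worlds in the same cell differ on a letter in $P$.

The usual models of Muddy Children and of card games are separated in this sense. So are all their submodels, and hence all results of public announcements in them.

**Theorem 5.4.**

1. *$\mathcal S_A$ is a substitutional collapsing fragment.*
2. *For each finite $P$, every formula is equivalent over $P$-separated partition models to a shielded formula.*
3. *For $a\neq b$, no shielded formula is $\mathsf{S5}$-equivalent to $\Box_a\Box_b\Box_ap$.*

*Proof.* (1) We have $\Box_x\psi\in\mathcal S_A$ iff $\psi\in\mathcal S_{A\setminus\{x\}}$. This gives (F3). It also shows that the subformula $\Box_x(\pi\vee\chi)$ of the last clause is shielded, so (F2) follows by induction. Condition (F1) and closure under substitution are clear.

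For the collapse we adapt the unravelings of [4]. Let $\mathcal M,w_0$ be a pointed reflexive model. The worlds of $\mathcal N$ are the sequences $s=w_0a_1w_1\cdots a_nw_n$ with $w_{i-1}R_{a_i}w_i$ and $a_i\ne a_{i+1}$. Each $s$ has the valuation of its last world $end(s)$. For each $s$ whose last agent, if any, is not $x$, let
$$\{s\}\cup\{s\,x\,v\mid v\in R_x(end(s))\}$$
be an $x$-cell. This makes $\mathcal N$ a partition model.

We claim that $s$ and $end(s)$ agree on $\varphi\in\mathcal S_X$ whenever the last agent of $s$, if any, is not in $X$. We use induction on $\varphi$. In the two modal cases, the $x$-cell of $s$ is the one displayed. By the induction hypothesis, $s$ and $end(s)$ agree on $\pi$, and $s\,x\,v$ and $v$ agree on both $\pi$ and $\chi$.

- The formula $\Box_x\pi$ is true at $s$ iff $\pi\wedge\Box_x\pi$ is true at $end(s)$. By reflexivity, this holds iff $\Box_x\pi$ is true at $end(s)$.
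- If $\pi$ is false at $s$, then $\pi\wedge\Box_x(\pi\vee\chi)$ is false at both $s$ and $end(s)$. Otherwise $s$ satisfies $\pi\vee\chi$, and at both worlds the formula is true iff every $v\in R_x(end(s))$ satisfies $\pi\vee\chi$.

Taking $s=w_0$ and $X=A$ proves the collapse.

(2) For $\chi\in\mathcal S_{A\setminus\{x\}}$, let
$$\partial_x\chi=\bigvee_\delta\big(\delta\wedge\Box_x(\delta\vee\chi)\big)\in\mathcal S_{\{x\}},$$
where $\delta$ ranges over the descriptions of valuations of $P$. In a $P$-separated model, $\partial_x\chi$ says that $\chi$ holds at all other worlds of the $x$-cell. So over these models $\Box_x\chi$ is equivalent to $\chi\wedge\partial_x\chi$. By induction, every shielded formula is equivalent over them to a Boolean combination of letters and formulas $\partial_x\chi$.

It suffices to show that for such a combination $\varphi$, the formula $\Box_a\varphi$ has a shielded equivalent. Let $H=\mathcal S_{A\setminus\{a\}}$. For $x\ne a$ we have $\partial_x\chi\in H$, while $\partial_a\chi$ is a Boolean combination of letters and formulas $\Box_a\psi$ with $\psi\in H$. So Lemma 2.2 applies.

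(3) Take worlds $w_0,\dots,w_3$ with $a$-cells $\{w_0,w_1\}$ and $\{w_2,w_3\}$ and with a $b$-cell $\{w_1,w_2\}$. All other cells are singletons. Let $p$ be false only at $w_3$, and let all other letters be false everywhere.

A simultaneous induction shows that the one-world model $\mathcal O_p$ agrees with $w_0$ on $\mathcal S_A$, with $w_1$ on $\mathcal S_{A\setminus\{a\}}$, and with $w_2$ on $\mathcal S_{A\setminus\{a,b\}}$. Indeed, in each modal case the induction hypothesis shows that throughout the relevant cell, $\pi$ has the value it has in $\mathcal O_p$. Both $\Box_x\pi$ and $\pi\wedge\Box_x(\pi\vee\chi)$ then have that value too. But $\Box_a\Box_b\Box_ap$ is true in $\mathcal O_p$ and false at $w_0$. ∎

## 6 The largest collapsing grammar

To ask whether a different syntactic definition could do better, we must say what such a definition is. We take the format of the inductive definitions in [4] and allow, in place of $\Box_x$, any connective for agent $x$ that is non-iterative in the sense of Lewis [11]. For fragments generated by defined modal connectives in general, see [2].

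**Definition 6.1.** An *attitude of agent $x$* is a formula $o(r_1,\dots,r_k)$ of modal depth at most one, with no modality other than $\Box_x$ and no letters other than those displayed. A *grammar* consists of a set of *sorts* and, for each sort $s$, a set of *rules* $(o;s_1,\dots,s_k)$, where $o$ is an attitude and the $s_i$ are sorts. It generates languages by simultaneous induction:
$$\mathcal G_s\ni\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid o(\varphi_1,\dots,\varphi_k),$$
where $(o;s_1,\dots,s_k)$ is a rule of $s$ and $\varphi_i\in\mathcal G_{s_i}$. The *language* of the grammar is $\mathcal G=\bigcup_s\mathcal G_s$.

Attitudes include knowing whether, knowing a conditional, and the cover modalities. The alternating, the nonrepeating, and the shielded formulas are all languages of grammars.

**Theorem 6.2.** *For the language $\mathcal G$ of any grammar, exactly one of the following holds:*

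1. *every member of $\mathcal G$ is $\mathsf T$-equivalent to a shielded formula, and $\mathsf{S5}\cap\mathcal G=\mathsf T\cap\mathcal G$;*
2. *$\mathsf T\cap\mathcal G$, $\mathsf{S4}\cap\mathcal G$, $\mathsf B\cap\mathcal G$, and $\mathsf{S5}\cap\mathcal G$ are pairwise distinct.*

*Hence, up to $\mathsf T$-equivalence, $\mathcal S_A$ is the largest language of a grammar on which $\mathsf{S5}$ collapses to $\mathsf T$. No such language expresses $\Box_a\Box_b\Box_ap$ for $a\neq b$, even up to $\mathsf{S5}$-equivalence.*

*Proof.* We define below when a grammar is safe. If it is safe, (1) follows from Proposition 6.4 and Theorem 5.4(1). If it is not, (2) follows from Proposition 6.6. The last sentence follows from Theorem 5.4(3). ∎

At a world $w$ of a reflexive model, the truth value of $o(\varphi_1,\dots,\varphi_k)$ depends only on the vector $v\in\{0,1\}^k$ of values of the $\varphi_i$ at $w$ and on the set $N\ni v$ of such vectors in $R_x(w)$. Write $o(v,N)$ for this value. Write $t^i$ for the vector $t$ with its $i$th bit flipped.

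**Definition 6.3.** An attitude $o$:

- is *modal* if $o(v,N)\ne o(v,N\cup\{t\})$ for some $N$, $v\in N$, and $t$;
- *reads* position $i$ if $o(v,N)\neq o(v,N\cup\{t^i\})$ for some $N$ and $v,t\in N$;
- *exposes* position $i$ if $o(v,N)\ne o(v^i,N\cup\{v^i\})$ for some $N$ and $v\in N$.

Given a grammar, let $\{X_s\}_s$ be the least family of sets of agents satisfying the following for each rule $(o;s_1,\dots,s_k)$ of $s$, where $o$ is an attitude of $x$: if $o$ is modal, then $x\in X_s$, and if $o$ exposes $i$, then $X_{s_i}\subseteq X_s$. The grammar is *safe* if in each such rule, $x\notin X_{s_i}$ whenever $o$ reads $i$.

An attitude that reads a position is modal. For finite grammars, safety is plainly decidable.

**Proposition 6.4 (Safe grammars).** *In a safe grammar, every member of $\mathcal G_s$ is $\mathsf T$-equivalent to a member of $\mathcal S_{X_s}$.*

*Proof.* By induction, it suffices to treat $o(\varphi_1,\dots,\varphi_k)$, where $o$ is an attitude of $x$ in a rule of $s$ and $\varphi_i\in\mathcal S_{X_{s_i}}$. Let $E$ be the set of positions that $o$ exposes and $Q$ the set of positions that it reads. We claim that $o(v,N)$ depends only on $v|_E$ and
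$$N^\circ=\{t|_Q\ \mid\ t\in N,\ t|_{E\cap Q}\ne v|_{E\cap Q}\}.$$
The following operations leave the value of $o$ unchanged. First, flip bits of $v$ outside $E$ one at a time, adding each resulting vector to $N$. Pass in this way through all vectors that agree with $v$ on $E$, and stop at the one that is zero outside $E$. Second, close the set under flipping bits outside $Q$. The result is the set of all $t$ such that $t|_Q\in N^\circ$ or $t|_{E\cap Q}=v|_{E\cap Q}$. This proves the claim.

For $i\in E$ we have $\varphi_i\in\mathcal S_{X_s}$. So it remains to express the condition $d\in N^\circ$ in $\mathcal S_{X_s}$, for each $d\in\{0,1\}^Q$. If $Q$ is empty, so is $N^\circ$. Otherwise $x\in X_s$. Let $\chi$ say that some $\varphi_i$ with $i\in Q$ does not have value $d_i$. Let $\pi$ say that some $\varphi_i$ with $i\in E\cap Q$ does not have value $d_i$. By safety, $\chi\in\mathcal S_{A\setminus\{x\}}$ and $\pi\in\mathcal S_{X_s\setminus\{x\}}$. Now $d\in N^\circ$ iff $\pi\wedge\neg\Box_x\chi$ is true. Since $\pi$ implies $\chi$, this formula is equivalent to $\pi\wedge\neg(\pi\wedge\Box_x(\pi\vee\chi))\in\mathcal S_{X_s}$. ∎

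For the converse, we show that an attitude can be made to reveal whatever it reads or exposes. A *labeling* is a finite set $Z$ with propositional formulas $\ell_z$, for $z\in Z$, that are satisfiable, mutually exclusive, and jointly exhaustive. A world *has label $z$* if it satisfies $\ell_z$.

**Lemma 6.5.** *Let $(o;s_1,\dots,s_k)$ be a rule of $s$, with $o$ an attitude of $x$, and let $\rho\in\mathcal G_{s_i}$. Let $Z$ be a labeling, let $y\in Y\subseteq Z$ with $|Y|\ge2^k+2$, and let $\varepsilon:Y\to\{0,1\}$. There is a $\theta\in\mathcal G_s$ such that for every world $w$ of a reflexive model:*

1. *$\theta$ is true at $w$ if $w$ has label $y$, the set of labels in $R_x(w)$ is $Y$, and $\rho$ has value $\varepsilon(z)$ at each member of $R_x(w)$ with label $z$.*
2. *If $\theta$ is true at $w$, then $w$ has label $y$, and:*
   - *(a) if $o$ is modal, the set of labels in $R_x(w)$ is $Y$;*
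   - *(b) if $o$ reads $i$, then $\rho$ has value $\varepsilon(z)$ at each member of $R_x(w)$ with label $z\ne y$;*
   - *(c) if $o$ exposes $i$, then $\rho$ has value $\varepsilon(y)$ at $w$.*

*Proof.* Consider the maps $f:Z\times\{0,1\}\to\{0,1\}^k$ such that $f(z,0)$ and $f(z,1)$ differ at most in position $i$. For each such $f$, there are $\beta_j\in\mathcal G_{s_j}$ whose vector of values is $f(z,h)$ at any world that has label $z$ and gives $\rho$ the value $h$. Indeed, $\beta_j$ can be taken propositional for $j\ne i$, and $\beta_i$ a Boolean combination of $\rho$ and letters. Let $o^f=o(\beta_1,\dots,\beta_k)$.

Call
$$o\big(f(y,\varepsilon(y)),\ \{f(z,\varepsilon(z))\mid z\in Y\}\big)$$
the *intended value* of $o^f$. Let $\theta$ be the conjunction of $\ell_y$ with the formulas saying that each $o^f$ has its intended value. Then (1) holds.

For (2), suppose $\theta$ is true at $w$, and let $Y'$ be the set of labels in $R_x(w)$. Fix arbitrary $N$ and $v\in N$. In each case we choose an $f$, independent of its second argument unless we say otherwise, and equate the actual and intended values of $o^f$. The bound on $|Y|$ makes these choices possible.

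(a) Suppose $z\in Y\setminus Y'$, so $z\ne y$. Let $f$ send $y$ and all labels outside $Y$ to $v$, send $Y\setminus\{y,z\}$ onto $N$, and send $z$ to an arbitrary $t$. The intended value is $o(v,N\cup\{t\})$, but the actual value does not depend on $t$. Comparing with $t=v$, we see that $o$ is not modal.

Suppose instead that $Y\subsetneq Y'$. Send $y$ to $v$, send $Y$ onto $N$, and send all other labels to $t$. Then $o(v,N\cup\{t\})=o(v,N)$, so again $o$ is not modal.

(b) By (a), $Y'=Y$. Suppose the conclusion fails for the label $z\neq y$, and let $t\in N$. Send $y$ to $v$ and $Y\setminus\{y,z\}$ onto $N$, and let $f(z,\varepsilon(z))=t$ and $f(z,1-\varepsilon(z))=t^i$. Then $o(v,N\cup\{t^i\})=o(v,N)$, so $o$ does not read $i$.

(c) Suppose $\rho$ has value $1-\varepsilon(y)$ at $w$. Send $Y\setminus\{y\}$ onto $N$, and let $f(y,\varepsilon(y))=v$ and $f(y,1-\varepsilon(y))=v^i$. The intended value is $o(v,N)$. The actual value is $o(v^i,N\cup\{v^i\})$: this follows from (a) if $o$ is modal, and otherwise $o$ ignores its second argument. So $o$ does not expose $i$. ∎

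**Proposition 6.6 (Unsafe grammars).** *The language of an unsafe grammar contains a member of $\mathsf B\setminus\mathsf{S4}$ and a member of $\mathsf{S4}\setminus\mathsf B$.*

*Proof.* Some rule has an attitude $o$ of an agent $x$ that reads a position of a sort $t_0$ with $x\in X_{t_0}$. By the definition of the sets $X_s$, there are sorts $t_0,\dots,t_m$ such that:

- for $j<m$, a rule of $t_j$ has an attitude $o_j$ that exposes a position of sort $t_{j+1}$;
- a rule of $t_m$ has a modal attitude $o_m$ of $x$.

Take $m$ least. Then no $o_j$ with $j<m$ is a modal attitude of $x$. The value of a non-modal attitude does not depend on any accessibility relation. So in Lemma 6.5 we may treat each such $o_j$ as an attitude of an agent other than $x$.

Let $k$ bound the arities of $o,o_0,\dots,o_m$, and let $Z,W_1,W_2,W_3$ be disjoint sets of size $2^k+2$. Let $(W,R)$ be one of the following frames:

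- (i) $W=W_1\cup W_2$ and $R=W^2\setminus(W_2\times W_1)$;
- (ii) $W=W_1\cup W_2\cup W_3$ and $R=W^2\setminus\big((W_1\times W_3)\cup(W_3\times W_1)\big)$.

Define a model on $W\times Z$ by $R_x(v,z)=R(v)\times\{z\}$ and $R_c(v,z)=\{v\}\times Z$ for $c\ne x$. It is an $\mathsf{S4}$ model in case (i) and a $\mathsf B$ model in case (ii). Use two labelings in disjoint sets of letters, giving $(v,z)$ the $W$-label $v$ and the $Z$-label $z$. Fix $w\in W_1$ and $u\in W_2$.

We construct formulas $\gamma_j\in\mathcal G_{t_j}$ that are true in this model exactly on $\{u\}\times Z$. Obtain $\gamma_m$ by applying Lemma 6.5 to $o_m$ with the $W$-labels, $y=u$, $Y=R(u)$, $\rho=\top$, and $\varepsilon$ constantly 1. Given $\gamma_{j+1}$, apply the lemma to $o_j$ and its exposed position with the $Z$-labels, $Y=Z$, $\rho=\gamma_{j+1}$, and $\varepsilon$ constantly 1. Let $\gamma_j$ be the disjunction of the resulting formulas over all $y\in Z$. By part (1) of the lemma, $\gamma_j$ is true on $\{u\}\times Z$. By (2c), $\gamma_j\to\gamma_{j+1}\in\mathsf T$, so $\gamma_j$ is false elsewhere.

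Finally, apply the lemma to $o$ and the position it reads, with the $W$-labels, $y=w$, $Y=R(w)$, $\rho=\gamma_0$, and $\varepsilon(v)=1$ iff $v=u$. The resulting $\theta$ is true at each $(w,z)$.

Now suppose $\theta$ is true at a world $w'$ of any reflexive model. By (2a), $w'$ has label $w$, and the set of labels in $R_x(w')$ is $R(w)$. So some $u'\in R_x(w')$ has label $u$. By (2b), $u'$ satisfies $\gamma_0$ and hence $\gamma_m$. By (2a), the set of labels in $R_x(u')$ is $R(u)$.

In case (i), $w\notin R(u)$, so $R_x$ is not symmetric. Thus $\neg\theta\in\mathsf B\setminus\mathsf{S4}$. In case (ii), $R(u)\not\subseteq R(w)$, so $R_x$ is not transitive. Thus $\neg\theta\in\mathsf{S4}\setminus\mathsf B$. ∎

## 7 Discussion

For belief, a single fragment is substitutional, expressively complete, and insensitive to the introspection axioms. For knowledge, any two of these properties can be had together, as $\mathcal L$, $\mathcal L_{err}$, and $\mathcal S_A$ show, but Theorem 4.1 rules out having all three. As with belief, the introspection axioms are still needed to rewrite an arbitrary formula into the complete fragment. Theorem 3.6 says that once premises and conclusions have been rewritten, the axioms have no further work to do.

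We have made no attempt to keep this rewriting short. The alternating normal form was used in [10] for efficient reasoning, so it is natural to ask how succinct a collapsing and expressively complete fragment can be.

Two questions concern our closure conditions. The proof of Theorem 4.1 uses (F3), and we do not know whether the theorem holds without it. Also, error formulas need not be alternating, since a formula external to $a$ may contain $\Box_a$ outside the scope of any other modality. We do not know whether a collapsing and expressively complete fragment can consist of alternating formulas only.

Finally, our language has no operators for common knowledge or probability. It would be of particular interest for game theory to know whether the product representation of §3 extends to models with both knowledge and probabilistic belief.

## Appendix A. Maximality of shielded formulas for two agents

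With two agents, the shielded formulas cannot be enriched even if we give up both grammars and substitution.

**Theorem A.1.** *Let $A=\{a,b\}$. If $\mathcal F\supseteq\mathcal S_A$ is a collapsing fragment, then every member of $\mathcal F$ is $\mathsf T$-equivalent to a shielded formula.*

*Proof.* It suffices to prove $\mathsf{S5}$-equivalence, since the biconditionals involved lie in $\mathcal F$. All worlds below are worlds of partition models. By induction and symmetry, we need only treat $\Box_a\psi\in\mathcal F$, where $\psi$ is equivalent to some $\psi'\in\mathcal S_A$.

Let $P$ be the set of letters of $\psi'$. Call two worlds *akin* if they agree on all formulas of $\mathcal S_{\{b\}}$ with letters in $P$. We show that akin worlds agree on $\psi$. By compactness, $\psi$ is then equivalent to a member of $\mathcal S_{\{b\}}$, so $\Box_a\psi$ has a shielded equivalent.

The *$x$-profile* of a world is the set of formulas of $\mathcal S_{\{x\}}$ true at it that have letters in $P$ and depth at most $md(\psi')$. There are finitely many $x$-profiles, and each is defined by one formula of $\mathcal S_{\{x\}}$. Let $\Pi(w)$ be the set of $a$-profiles in $R_b(w)$. Below, "valuation" means valuation of $P$. Definition 5.1 gives two facts.

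- (i) The value of $\psi$ at $w$ is determined by the valuation of $w$, the set of $b$-profiles in $R_a(w)$, and $\Pi(w)$.
- (ii) The $a$-profile of $w$ is determined by its valuation and the $b$-profiles of the members of $R_a(w)$ with a different valuation.

We use types for $\mathcal F$ and $a$ as in §4. Note that $\psi\in\mathcal F_a$ and $\mathcal S_{\{b\}}\subseteq\mathcal F_a$.

*Claim.* Given worlds $w,u_1,\dots,u_m$, there is a world $w'$ that is akin to $w$, agrees with $w$ on $\psi$, and satisfies
$$\Pi(w')\supseteq\Pi(w),\qquad Tp(w')=\{tp(w'),tp(u_1),\dots,tp(u_m)\}.$$

To prove this, replace each world $v$ in the model of $w$ by two copies $(v,0)$ and $(v,1)$, with the relations ignoring the second coordinate. Make a letter $q\notin P$ true exactly at the worlds $(v,0)$. Lemma 4.2 gives a world $w'$ with the type of $(w,0)$ and the required $Tp(w')$. It is akin to $w$ and agrees with $w$ on $\psi$. If $\chi$ defines a member of $\Pi(w)$, then
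$$q\wedge\neg\big(q\wedge\Box_b(q\vee\neg\chi)\big)\in\mathcal S_{\{b\}}$$
is true at $(w,0)$ and hence at $w'$. This formula implies $\Diamond_b\chi$, which proves the claim.

Now let $z$ be any world with the valuation of $w$. Choose $u_1,\dots,u_m\in R_a(z)$ to represent the $b$-profiles of the members of $R_a(z)$ with a different valuation. By (ii), the resulting $w'$ has the $a$-profile of $z$, so this profile is in $\Pi(w')$.

Repeat this finitely often, and then apply the claim once more with $m=0$. We obtain a world $w^*$ that is akin to $w$ and agrees with it on $\psi$. Its $a$-cell carries only the $b$-profile of $w$, and $\Pi(w^*)$ contains every $a$-profile with the valuation of $w$.

The remaining members of $\Pi(w^*)$ depend only on the akinness class of $w$. Indeed, let $\delta$ describe the valuation of $w$, and let $\chi$ define an $a$-profile with another valuation. Then this profile is in $\Pi(w^*)$ iff $\delta\wedge\Box_b(\delta\vee\neg\chi)\in\mathcal S_{\{b\}}$ is false at $w^*$.

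So if $w_1$ and $w_2$ are akin, then $w_1^*$ and $w_2^*$ agree on all the data in (i). Hence $w_1$ and $w_2$ agree on $\psi$. ∎
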